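\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\sfb}{\mathsf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fn}[1]{\|#1\|_{\rm F}}
\newcommand{\ind}[1]{\mathbf 1_{\{#1\}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\polylog}{polylog}

\title{High-Dimensional Procrustes Matching\\ under Unknown and Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
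\maketitle

\begin{abstract}
We are given $n$ Gaussian points in $\R^d$ and a shuffled, rotated, noisy copy of them, and we wish to undo the shuffle. Niu, Schramm and Xu do this in polynomial time when $d\ge\polylog(n)$, the noise is additive isotropic Gaussian, and the correlation satisfies $\rho^2>\sqrt\alpha\approx0.58$. Huang, Jiao, Li and Li have since reached every constant correlation, again for isotropic noise.

We remove the noise model. Our main result is a polynomial-time algorithm for exact recovery when matched pairs are drawn from an \emph{arbitrary unknown coupling} of two standard Gaussian vectors. It needs only that matched pairs have a constant linear correlation, however small, and that $d\ge C\log n$.

For $d\ge n^{\delta}$ we also allow \emph{adversarial} noise: each point may be moved to any position whose cosine with the original is at least $\rho$. If $\rho^2>1/2$, a polynomial-time algorithm matches all but $O(d)$ points. Neither the threshold $1/2$ nor the order of the error can be improved by any estimator.
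\end{abstract}

\tableofcontents

\section{Introduction}

Two data sets that describe the same objects often come in different orders and in different coordinate systems. Word embeddings of two languages are a standard example \cite{GJB19}. The basic statistical model of this situation is \emph{Procrustes matching}. One observes
\begin{equation}\label{eq:gauss}
X_1,\dots,X_n\overset{\rm i.i.d.}{\sim}\mathcal N(0,I_d),\qquad
Y_j=\rho\,QX_{\pi(j)}+\sqrt{1-\rho^2}\,N_j,
\end{equation}
where the $N_j$ are independent standard Gaussian vectors. The orthogonal matrix $Q$ and the permutation $\pi$ are unknown, and the task is to find $\pi$.

For $d=o(\log n)$, the recovery thresholds were found in \cite{WWXY22}, and a spectral algorithm was analyzed in \cite{GL24}. In high dimension, the first guarantees required $\rho\to1$ \cite{EGMM24}. Niu, Schramm and Xu \cite[Theorem 1.1]{NSX26} then showed that counting trees recovers $\pi$ exactly in polynomial time if $d\ge\polylog(n)$ and $\rho^2>\sqrt\alpha$, where $\alpha\approx0.338$ is Otter's constant. Huang, Jiao, Li and Li \cite[Theorem 1.2]{HJLL26} obtained every fixed $\rho>0$ for $d\ge(\log n)^{L(\rho)}$ in the spherical version of \eqref{eq:gauss}. Their algorithm needs only thresholded inner products. Wang and Hu \cite{WH26} found statistical thresholds for unknown jointly Gaussian laws, using estimators that search over matchings.

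The analyses in \cite{NSX26,HJLL26} compute moments of subgraph counts from the joint law of the two clouds, and both use the isotropy of the noise. The discrepancy between two real embeddings has no reason to be isotropic, additive or Gaussian. We show that none of these properties is needed.

Let $\mu$ be any law on $\R^d\times\R^d$ whose two marginals are $\mathcal N(0,I_d)$. In the \emph{coupling model}, the pairs $(X_{\pi(j)},Y_j)$, $j\in[n]$, are independent with law $\mu$. Write $\Sigma=\E_{(x,y)\sim\mu}[yx^\top]$. Our only assumption on $\mu$ is that matched pairs are correlated along $\Sigma$:
\begin{equation}\label{eq:cond}
\mu\bigl\{(x,y):\ip{\Sigma x}{y}<\epsilon d\bigr\}=o(1/n).
\end{equation}

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there are a constant $C_0$ and a randomized polynomial-time estimator $\widehat\pi$, depending only on $\epsilon$, with the following property. If $d\ge C_0\log n$ and $\mu$ satisfies \eqref{eq:cond}, then $\widehat\pi=\pi$ with high probability.
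\end{theorem}

The estimator is told neither $\mu$ nor $\Sigma$. To illustrate \eqref{eq:cond}, suppose that in some unknown orthonormal bases of the two spaces the coordinate pairs $(x_a,y_a)$ are independent, with correlations $\rho_a$ and otherwise arbitrary couplings. Then $\ip{\Sigma x}{y}=\sum_a\rho_ax_ay_a$. For large $C_0$, Bernstein's inequality gives \eqref{eq:cond} whenever $\frac1d\sum_a\rho_a^2\ge2\epsilon$. This covers anisotropic noise, sign flips, resampled coordinates, nonlinear distortions, and clouds that share only a small constant fraction of their directions.

In particular, Theorem~\ref{thm:main} applies to \eqref{eq:gauss} for every fixed $\rho>0$, so it contains \cite[Theorem 1.1]{NSX26}. The order $\log n$ of the dimension is necessary already in \eqref{eq:gauss} with $\rho<1$ fixed and $Q$ known \cite{DCK19}.

When $d$ is at least a small power of $n$, the noise need not be random. In the \emph{adversarial model}, the $X_i$ are as in \eqref{eq:gauss}. An adversary who sees them chooses $\pi$, an orthogonal $Q$, and nonzero vectors $Y_1,\dots,Y_n$, subject only to
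\begin{equation}\label{eq:adv}
\ip{QX_{\pi(j)}}{Y_j}\ge\rho\,\|X_{\pi(j)}\|\,\|Y_j\|\qquad\text{for all but $n_0$ indices $j$.}
\end{equation}
The adversary does not see the coins of the algorithm.

\begin{theorem}\label{thm:adv}
Fix $\rho>1/\sqrt2$ and $\delta>0$, and let $d\ge n^\delta$. There are a constant $C_{\rho,\delta}$ and a randomized polynomial-time estimator $\widehat\pi:[n]\to[n]$ such that, against every adversary, with high probability
\[
|\{j:\widehat\pi(j)\ne\pi(j)\}|\le C_{\rho,\delta}\,(d+n_0).
\]
\end{theorem}

Proposition~\ref{prop:lower} shows that the threshold $\rho^2=1/2$ and the error order $d$ are both optimal. Since $1/2<\sqrt\alpha$, almost exact recovery survives adversarial noise in the whole correlation range of \cite{NSX26} when $n^\delta\le d=o(n)$. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
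\begin{tabular}{lllll}
\toprule
&Noise&Correlation&Dimension&Errors\\
\midrule
\cite{NSX26}&isotropic Gaussian&$\rho^2>\sqrt\alpha$&$d\ge\polylog(n)$&none\\
\cite{HJLL26}&isotropic spherical&any constant&$d\ge\polylog(n)$&none\\
Theorem~\ref{thm:main}&unknown coupling&any constant&$d\ge C_0\log n$&none\\
Theorem~\ref{thm:adv}&adversarial&$\rho^2>1/2$ (optimal)&$d\ge n^\delta$&$O(d)$ (optimal)\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees for matching point clouds. The last row has $n_0=0$. The result of \cite{HJLL26} also holds for binary geometric graphs, which are not treated here.}
\label{tab}
\end{table}

\subsection{Key Challenges and New Ideas}

Without a noise model, the variance of a statistic that involves both clouds cannot be computed. We therefore place the delicate analysis on the first cloud alone. We encode the clouds as tensors $T$ and $S$ of order four, and project a small multiple of $S$ onto a sum-of-squares relaxation of the orbit of $T$. By convexity, the projection is correlated with every point of the true orbit that is correlated with $S$. It then suffices to certify that $T$ is \emph{rigid}: a relaxed transformation that keeps $T$ correlated with itself must be correlated with the identity. Rigidity does not involve $Y$.

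For small $d$, we take $T$ to be the fourth Hermite moment of the cloud, and the transformations are rotations. This tensor is nearly Gaussian. For large $d$, we build $T$ from the four-cycles of the Gram matrix, and the transformations are partial matchings. Here the obstacle is that the Gram matrix may have low rank, a difficulty also emphasized in \cite{NSX26}. We remove it by an entrywise correction that is small in $\ell_1$ and cancels the low Hermite degrees. The correction preserves correlation with every bounded matrix. After random rounding, the moments of the corrected matrix are dominated by those of independent signs with a negligible bias.

Several ingredients come from earlier work. Selecting a solution by norm minimization is the device of list-decodable regression \cite{KKK19,RY20}. Our first certificate averages an operator over the factors of a tensor power, as in \cite{RRS17,WEM19}; bounds of this type without logarithmic loss appear in \cite{KX26}. The second certificate conditions on constantly many seeds, a way to amplify weak signals that is used in \cite{AKS98,DL22,HJLL26}. Harmonic tensors also appear in \cite{HJLL26}, and the Wigner-like spectrum of kernel matrices without a linear part goes back to \cite{CS13}. Related problems are isomorphism of random tensors \cite{CEMQ26} and graph matching with a set of corrupted vertices \cite{AH23,Li24}.

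\subsection{Notation and Organization}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\fn{\cdot}$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. For a random matrix, $\|M\|_{L^p}=(\E\|M\|^p)^{1/p}$. A \emph{contraction} is a matrix with $\|W\|\le1$. The letters $C,c$ denote positive absolute constants. All parameters other than $n,d,n_0,\mu$ are fixed, and $n$ is large.

Let $X$ be the matrix with rows $X_i^\top$, and put $x_i=X_i/\|X_i\|$. We use the Bernstein, Hoeffding and Hanson--Wright inequalities and the standard bounds on Gaussian matrices \cite{Ver18}. In particular, with high probability, for all $i\ne i'$,
\begin{equation}\label{eq:std}
\bigl|\|X_i\|^2-d\bigr|\le C\sqrt{d\log n},\qquad|\ip{x_i}{x_{i'}}|\le C\sqrt{\log n/d},\qquad\|X\|\le\sqrt n+2\sqrt d.
\end{equation}
In the coupling model the same holds for $Y$. The normalized Gram matrix is $A_{ii'}=\ind{i\ne i'}\ip{X_i}{X_{i'}}/\sqrt d$. In Sections~\ref{sec:low}, \ref{sec:exact} and~\ref{sec:adv} we relabel the $Y_j$ so that $\pi$ is the identity.

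Section~\ref{sec:main} gives the algorithm and the guarantees for its parts. Section~\ref{sec:norm} collects two norm bounds. Sections~\ref{sec:low} and~\ref{sec:high} construct short lists of candidates in small and large dimension. Section~\ref{sec:exact} proves Theorem~\ref{thm:main}, Section~\ref{sec:adv} proves Theorem~\ref{thm:adv}, and Section~\ref{sec:lower} proves the lower bounds.

\section{Main Results}\label{sec:main}

\subsection{Matching Algorithm}

The algorithm first gives each $Y_j$ a list $\cL_j\subset[n]$ of constantly many possible partners. We say that the lists \emph{miss} $j$ if $\pi(j)\notin\cL_j$. It then tries all listed partners for a logarithmic sample of points. This is the exhaustive sampling of \cite{AFK02}, which the short lists make polynomial. Below, $B_{jj'}=\ind{j\ne j'}\ip{Y_j}{Y_{j'}}/\sqrt d$, and the constants $\gamma,K,C_1$ depend only on $\epsilon$.

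\begin{algo}[Procrustes matching via candidate lists]\label{alg:main}\leavevmode
\begin{enumerate}
\item If $d\le n^{1/30}$, compute lists by Proposition~\ref{prop:low}. Otherwise apply Proposition~\ref{prop:high} to $B/2$, with $\delta=1/30$ and $\eta=\gamma\epsilon/4$.
\item Form $A',B'$ from $A,B$ by setting to zero the entries of absolute value above $K$. Draw independent uniform indices $r_1,\dots,r_s\in[n]$, where $s=\lceil C_1\log n\rceil$.
\item For every choice of $i_t\in\cL_{r_t}\cup\{\bot\}$, $t\le s$, form the candidate
\[
\sigma(j)=\arg\max_i\ \frac1s\sum_{t:\,i_t\ne\bot}A'_{ii_t}B'_{jr_t}.
\]
\item Output a candidate $\sigma$ that is a permutation and satisfies
\begin{equation}\label{eq:test}
\frac1n\sum_rA_{\sigma(j)\sigma(r)}B_{jr}\ge\frac\epsilon2\qquad\text{for all }j.
\end{equation}
\end{enumerate}
\end{algo}

\subsection{Relaxed Orbits}

Consider a system of polynomial equations in a matrix variable $Z$. A \emph{pseudo-expectation} of degree $2t$ is a linear functional $\pE$ on polynomials of degree at most $2t$ such that $\pE1=1$, $\pE P^2\ge0$, and $\pE[Pg]=0$ for each equation $g=0$, whenever the degrees permit. It satisfies the Cauchy--Schwarz inequality. For a vector $v$ of polynomials of degree at most $t$, it also satisfies $\pE\ip{v}{Mv}\le\|M\|\,\pE\|v\|^2$. We use two systems:
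\begin{itemize}
\item the \emph{sphere}: $Z\in\R^{d\times d}$ and $\fn Z^2=d$;
\item \emph{partial matchings}: $Z\in\R^{n\times n}$, each entry equals its square, and two distinct entries in a common row or column have product zero.
\end{itemize}
In both cases the pseudo-expectations of a fixed degree form a compact convex set with a semidefinite description of polynomial size.

Given tensors $T,S$ of order four and $\lambda>0$, both list algorithms solve
\begin{equation}\label{eq:proj}
\min_{\pE}\ \fn{\pE[Z^{\otimes4}T]-\lambda S}.
\end{equation}
We treat convex programs as solved exactly. Every use of a solution below has constant relative slack, so inverse-polynomial accuracy is enough.

\begin{lemma}\label{lem:proj}
Let $\pE$ solve \eqref{eq:proj}, let $Z_*$ be any matrix satisfying the equations, and put $R=Z_*^\top Z$. Then
\[
\pE\ip{R^{\otimes4}T}{T}\ge\lambda\ip{Z_*^{\otimes4}T}{S}-\lambda^2\fn S^2/4.
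\]
\end{lemma}
\begin{proof}
Put $u=\pE[Z^{\otimes4}T]$, $v=Z_*^{\otimes4}T$ and $b=\lambda S$. Evaluation at $Z_*$ is a pseudo-expectation, so optimality gives $\ip{b-u}{v-u}\le0$. Hence $\ip uv\ge\ip bv+\fn u^2-\ip bu\ge\ip bv-\fn b^2/4$.
\end{proof}

We will take $Z_*$ to be an orthogonal matrix or a partial matching. In each case $\pE$ induces a pseudo-expectation in the variable $R$ for the same system.

\subsection{Performance Guarantees}

\begin{proposition}[Small dimension]\label{prop:low}
For all $\epsilon,\gamma\in(0,1)$ there are constants $D,C_0$ and a polynomial-time algorithm with the following property. In the coupling model with \eqref{eq:cond} and $C_0\log n\le d\le n^{1/30}$, it outputs lists of size at most $D$ that, with high probability, miss at most $\gamma n$ indices.
\end{proposition}

\begin{proposition}[Large dimension]\label{prop:high}
For all $\delta,\eta\in(0,1)$ there are a constant $D$ and a randomized polynomial-time algorithm with the following property. Let $d\ge n^\delta$, and let $B\in\R^{n\times n}$ satisfy $\fn B\le n$ and depend on $X$ in any way. Given $X$ and $B$, the algorithm outputs lists of size at most $D$, with each index in at most $D$ lists. With high probability, for all permutations $\pi$ and all $U,V\subset[n]$,
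\begin{equation}\label{eq:hit}
\sum_{a\in U,\,b\in V}A_{\pi(a)\pi(b)}B_{ab}\ge\eta n^2\quad\Longrightarrow\quad\pi(a)\in\cL_a\text{ for some }a\in U.
\end{equation}
\end{proposition}

Proposition~\ref{prop:high} serves both models. Under adversarial noise it gives short lists at every constant $\rho>0$ (Lemma~\ref{lem:advlist}), including the range where $\pi$ itself is not identifiable.

\subsection{Information-Theoretic Limits and Remaining Gaps}

\begin{proposition}\label{prop:lower}
Consider the adversarial model with $n_0=0$ and $d\ge n^\delta$.
\begin{enumerate}
\item[(a)] For $\rho<1/\sqrt2$, some adversary forces every estimator to make at least $(1/2-o(1))n$ errors in expectation.
\item[(b)] For $\rho<1$, some adversary forces every estimator to make at least $c_\rho\min\{d,n\}$ errors in expectation, where $c_\rho>0$.
\end{enumerate}
\end{proposition}

Thus for $1/2<\rho^2<1$, $n_0=0$ and $d\ge n^\delta$, the minimax number of errors is $\Theta(\min\{d,n\})$, and it is attained in polynomial time.

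We do not know whether this remains possible for $d=n^{o(1)}$, or when both clouds are perturbed adversarially. The exponents of our running times are large and grow as $\epsilon$, $\delta$ or $\rho^2-1/2$ tends to zero. Low-degree evidence that the cost must grow as the correlation vanishes is given in \cite[Theorem 1.3]{HJLL26}.

\section{Norms of Gaussian Tensor Products}\label{sec:norm}

Both certificates need norm bounds with no logarithmic loss. They follow from two known inequalities.

\begin{lemma}[Gaussian decoupling]\label{lem:dec}
Let $\sfb$ be a matrix-valued bilinear map, and let $G,\bar G$ be independent copies of a centered Gaussian vector. For $p\ge1$,
\[
\|\sfb(G,G)-\E\sfb(G,G)\|_{L^p}\le2\|\sfb(G,\bar G)\|_{L^p}.
\]
\end{lemma}
\begin{proof}
By Jensen's inequality, the left side is at most $\|\sfb(G,G)-\sfb(\bar G,\bar G)\|_{L^p}$. This difference equals $\sfb(G_+,G_-)+\sfb(G_-,G_+)$, where $G_\pm=(G\pm\bar G)/\sqrt2$ are again independent copies of $G$.
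\end{proof}

\begin{lemma}[Haagerup--Thorbj{\o}rnsen \cite{HT99}]\label{lem:HT}
Let $\Gamma_1,\Gamma_2,\dots$ be finitely many independent $m\times m$ matrices with independent $\mathcal N(0,1)$ entries. Let $p$ be even with $\log m\le p\le m$. Let $a_1,a_2,\dots$ be real matrices of a common size, with at most $e^p$ rows and columns. Then
\[
\Bigl\|\sum_s\Gamma_s\otimes a_s\Bigr\|_{L^p}\le C\sqrt m\,\max\Bigl\{\Bigl\|\sum_sa_sa_s^\top\Bigr\|,\Bigl\|\sum_sa_s^\top a_s\Bigr\|\Bigr\}^{1/2}.
\]
\end{lemma}
\begin{proof}
Pad the $a_s$ with zeros to make them square. Adding independent Gaussian imaginary parts to the $\Gamma_s$ can only increase the left side. For complex Gaussian matrices, \cite[Theorem 4.4]{Pis14} states that
\[
\E\Tr\Bigl|\sum_s\Gamma_s\otimes a_s\Bigr|^p\le\E\Tr|\Gamma_1|^p\cdot\max\Bigl\{\Tr\Bigl(\sum_sa_sa_s^\top\Bigr)^{p/2},\ \Tr\Bigl(\sum_sa_s^\top a_s\Bigr)^{p/2}\Bigr\}.
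\]
Bound each trace on the right by $e^p$ times the corresponding operator norm, and use $\|\Gamma_1\|_{L^p}\le C\sqrt m$ for $p\le m$.
\end{proof}

\section{Candidate Lists from Moment Tensors}\label{sec:low}

This section proves Proposition~\ref{prop:low}, so $C_0\log n\le d\le n^{1/30}$. Let $H(x)=\E_g(x+\sqrt{-1}\,g)^{\otimes4}$, with $g\sim\mathcal N(0,I_d)$, be the fourth Hermite tensor. Set
\[
T=\frac1{\sqrt n}\sum_iH(X_i),\qquad S=\frac1{\sqrt n}\sum_jH(Y_j).
\]
The tensor $H(X_1)$ has mean zero and covariance $\sum_{\tau\in\mathfrak S_4}P_\tau$, where $P_\tau$ permutes the four factors. Expanding the definition gives $\E\fn{H(X_1)-X_1^{\otimes4}}^2=O(d^3)$ and $\E\fn{H(X_1)}^3=O(d^6)$.

We use Yurinskii's coupling \cite[Chapter 10, Theorem 10]{Pol02}. It states that a sum of independent centered vectors $\xi_i\in\R^m$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3$ with probability at most $Cb(1+|\log b|/m)$, where $b=m\sum_i\E\|\xi_i\|^3$. For the sum $(T,S)$ we have $b=O(d^{10}/\sqrt n)=o(1)$. So there is a jointly Gaussian pair $(G,G')$, with the covariance of $(T,S)$, such that with high probability
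\begin{equation}\label{eq:couple}
\fn{T-G},\ \fn{S-G'}\le3\qquad\text{and}\qquad\fn T,\ \fn S,\ \fn G,\ \fn{G'}\le2d^2.
\end{equation}
The norm bounds follow from Gaussian concentration, since $\E\fn G^2=(1+o(1))d^4$ and the covariance of $(G,G')$ has norm at most $48$.

\subsection{Signal Lower Bound}

\begin{lemma}\label{lem:signal}
With high probability, every orthogonal $Q$ satisfies
\[
\ip{Q^{\otimes4}T}{S}\ge\frac1n\sum_j\ip{QX_j}{Y_j}^4-Cd^{7/2}.
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, for any coupling,
\[
\E\ip{Q^{\otimes4}G}{G'}=\E\ip{Q^{\otimes4}H(X_1)}{H(Y_1)}=\E\ip{QX_1}{Y_1}^4+O(d^{7/2}).
\]
The variable $\ip{Q^{\otimes4}G}{G'}$ is a quadratic form of operator norm $O(1)$ in $2d^4$ standard Gaussians. By Hanson--Wright, it deviates from its mean by more than $d^{7/2}$ with probability at most $2e^{-cd^3}$. Take a union bound over a $1/d$-net of the orthogonal group in operator norm, of size at most $(3d)^{d^2}$. By \eqref{eq:couple}, passing from the net to all $Q$, and from $(G,G')$ to $(T,S)$, costs $O(d^3)$.

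Finally, $\ip{QX_j}{Y_j}^4=\ip{Q^{\otimes4}}{(Y_jX_j^\top)^{\otimes4}}$. The average of the tensors $(Y_jX_j^\top)^{\otimes4}$ has mean squared distance $O(d^8/n)$ from its expectation, and $\fn{Q^{\otimes4}}=d^2$. So with high probability the empirical and true fourth moments differ by $o(1)$, uniformly in $Q$.
\end{proof}

\subsection{Rigidity under Rotations}

\begin{lemma}\label{lem:rigid1}
Fix $\ell\ge3$. With high probability, every pseudo-expectation of degree $2\ell+2$ on the sphere $\fn R^2=d$ satisfies
\[
\pE\ip{R^{\otimes4}T}{T}\le d^2\,\pE(\Tr R)^2+Cd^4/\sqrt\ell.
\]
\end{lemma}
\begin{proof}
View tensors of order four as $d^2\times d^2$ matrices. Then $\ip{R^{\otimes4}T}{T}=\ip{R^{\otimes2}}{(T\otimes T)R^{\otimes2}}$, where the first $T$ acts on the two row indices of $R^{\otimes2}$ and the second on its two column indices.

In law, $G=24^{-1/2}\sum_\tau P_\tau\Gamma$, where $\Gamma$ has independent standard Gaussian entries. Put $p=2\lceil\log^2d\rceil$. Then $\|G\|_{L^p}\le Cd$. By \eqref{eq:couple}, with high probability $\|T\otimes T-G\otimes G\|=O(d)$, so replacing $T$ by $G$ costs $O(d^3)$. We treat the mean and the fluctuation of $G\otimes G$ separately.

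\paragraph{The mean.} The matrix $\E[G\otimes G]$ contributes
\[
\pE\sum_{\tau\in\mathfrak S_4}\ \prod_{\text{cycles }o\text{ of }\tau}\Tr R^{|o|}.
\]
The inequalities $(\Tr R)^2\le d\fn R^2$, $(\Tr R^2)^2\le\fn R^4$ and $\fn{R^2}^2\le\fn R^4$ are instances of Cauchy--Schwarz, so in each the difference is a sum of squares. Hence the identity permutation contributes $\pE(\Tr R)^4\le d^2\pE(\Tr R)^2\le d^4$. The other cycle types give
\[
(\Tr R)^2\Tr R^2,\qquad(\Tr R^2)^2,\qquad\ip{(\Tr R)R^\top}{R^2},\qquad\ip{(R^2)^\top}{R^2}.
\]
By Cauchy--Schwarz for $\pE$, their pseudo-expectations are at most $d^3$, $d^2$, $d^{5/2}$ and $d^2$.

\paragraph{The fluctuation.} For a $d^2\times d^2$ matrix $M$ and $1\le t\le\ell$, let $M_t$ be its action on factors $0$ and $t$ of $(\R^d)^{\otimes(\ell+1)}$. Put
\[
\sfb(M,M')=\sum_{t=1}^\ell M_t\otimes M'_t,\qquad N=\sfb(G,G)-\E\sfb(G,G).
\]
Because $\fn R^2=d$,
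\[
\pE\ip{R^{\otimes2}}{(G\otimes G-\E[G\otimes G])R^{\otimes2}}=\frac{\pE\ip{R^{\otimes(\ell+1)}}{NR^{\otimes(\ell+1)}}}{\ell\,d^{\ell-1}}\le\frac{d^2}\ell\|N\|.
\]
By Markov's inequality, it suffices to show $\|N\|_{L^p}\le C\sqrt\ell\,d^2$.

Lemma~\ref{lem:dec} and the triangle inequality give $\|N\|_{L^p}\le2\sqrt{24}\,\|\sfb(\Gamma,\bar G)\|_{L^p}$, where $\bar G$ is an independent copy of $G$. Write $\Gamma=\sum_{u,v\in[d]}\Gamma^{uv}\otimes e_ue_v^\top$, with independent $d\times d$ Gaussian matrices $\Gamma^{uv}$. Then
\[
\sfb(\Gamma,\bar G)=\sum_{u,v}\Gamma^{uv}\otimes a_{uv},\qquad a_{uv}=\sum_{t=1}^\ell(e_ue_v^\top)^{(t)}\otimes\bar G_t,
\]
where the superscript $(t)$ names the factor acted on. The operator $\sum_{u,v}(e_ue_v^\top)^{(s)}(e_ve_u^\top)^{(t)}$ equals $dI$ if $s=t$. Otherwise it swaps factors $s$ and $t$, and has norm one. Hence both $\sum a_{uv}a_{uv}^\top$ and $\sum a_{uv}^\top a_{uv}$ have norm at most $(\ell d+\ell^2)\|\bar G\|^2$. Lemma~\ref{lem:HT}, applied conditionally on $\bar G$, gives
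\[
\|\sfb(\Gamma,\bar G)\|_{L^p}\le C\sqrt\ell\,d\,\|\bar G\|_{L^p}\le C\sqrt\ell\,d^2.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:low}}

Set $\beta=(\gamma\epsilon/4)^2$, $\eta=\beta^4/2$ and $\kappa=\eta^2/32$. Choose $\ell$ so that $C/\sqrt\ell\le\eta^2/8$ in Lemma~\ref{lem:rigid1}, and choose an integer $D>8/(\gamma\kappa)$. Solve \eqref{eq:proj} on the sphere, in degree $2\ell+2$, with $\lambda=\eta/2$. The quadratic form
\[
\omega(W)=\pE\ip ZW^2
\]
is positive semidefinite and has trace $d$. Let $\cL_j$ consist of the $D$ indices $i$ with the largest \emph{scores} $\omega(Y_jX_i^\top)$.

We work on the events above, and on the event that $\ip{\Sigma X_j}{Y_j}\ge\epsilon d$ for all $j$. If $Q$ is orthogonal and $\frac1n\sum_j|\ip{QX_j}{Y_j}|\ge\beta d$, then Jensen's inequality and Lemma~\ref{lem:signal} give $\ip{Q^{\otimes4}T}{S}\ge\eta d^4$. The lower bound in Lemma~\ref{lem:proj} is then at least $\eta^2d^4/4$. Lemma~\ref{lem:rigid1}, with $R=Q^\top Z$, now shows that
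\begin{equation}\label{eq:allQ}
\frac1n\sum_j|\ip{QX_j}{Y_j}|\ge\beta d\quad\Longrightarrow\quad\omega(Q)\ge4\kappa d^2.
\end{equation}

\paragraph{True pairs.} Let $U=\{j:\omega(Y_jX_j^\top)<\kappa d^2\}$, and suppose that $|U|\ge\gamma n/2$. Put $W=\frac1{2n}\sum_{j\in U}Y_jX_j^\top$. This is a contraction, because $\|X\|^2,\|Y\|^2\le2n$. As $\sqrt\omega$ is a seminorm, $\omega(W)\le\kappa d^2$. Also $\ip W\Sigma\ge\gamma\epsilon d/4$ and $\|\Sigma\|\le1$, so $\fn W^2\ge\beta d$.

Take a singular value decomposition $W=\sum_{a=1}^ds_au_av_a^\top$. Let $Q=\sum_a\xi_au_av_a^\top$, where the $\xi_a$ are independent signs with means $s_a$. Then $Q$ is orthogonal, and
\[
\E_\xi\,\omega(Q)\le\omega(W)+\sum_a\omega(u_av_a^\top)\le\kappa d^2+d.
\]
Moreover, $\ip QW$ has mean $\fn W^2$ and variance at most $d$. By the Markov and Chebyshev inequalities, some outcome has $\omega(Q)\le3\kappa d^2$ and $\ip QW\ge\beta d/2$. The second inequality implies the hypothesis of \eqref{eq:allQ}, and the first contradicts its conclusion. Therefore $|U|<\gamma n/2$.

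\paragraph{Competing pairs.} The score of $(i,j)$ equals $X_i^\top\Omega_jX_i$, where $\Omega_j=\pE[Z^\top Y_jY_j^\top Z]\succeq0$. We have $\sum_j\Tr\Omega_j\le d\|Y\|^2\le2nd$, so $\Tr\Omega_j\le4d/\gamma$ for all but $\gamma n/2$ indices $j$.

If $C_0$ is large, \eqref{eq:std} gives $\|\sum_{i\in I}X_iX_i^\top\|\le2d$ for every set $I$ of $D$ indices. For $j$ with $\Tr\Omega_j\le4d/\gamma$, any $D$ scores therefore sum to at most $8d^2/\gamma<D\kappa d^2$. So fewer than $D$ scores reach $\kappa d^2$. If also $j\notin U$, then $j\in\cL_j$.\qed

\section{Candidate Lists from Gram Matrices}\label{sec:high}

This section proves Proposition~\ref{prop:high}, so $d\ge n^\delta$.

\subsection{Flattening the Gram Matrix}

Let $g\sim\mathcal N(0,1)$. Say that $f:\R\to\R$ has \emph{order} $r$ if $\E[f(g)g^a]=0$ for $0\le a<r$.

\begin{lemma}\label{lem:f}
For all $r\ge1$ and $\theta>0$ there is a step function $f$ of order $r$ with $\E|f(g)-g|\le\theta$.
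\end{lemma}
\begin{proof}
By a step function we mean a finite linear combination of indicators of bounded intervals. Let $h$ be bounded and measurable, with $\E[f(g)h(g)]=0$ for all step functions $f$ of order $r$. A linear functional that vanishes on the common kernel of finitely many others is a combination of them. So there is a polynomial $P$ with $\E[f(g)(h-P)(g)]=0$ for \emph{all} step functions $f$. Thus $h=P$ almost everywhere. A bounded polynomial is constant, and therefore $\E[g\,h(g)]=0$. By the Hahn--Banach theorem, the identity function lies in the Gaussian $L^1$ closure of the step functions of order $r$.
\end{proof}

The next bound is of the type proved by Taqqu \cite{Taq77}. We include a short proof.

\begin{lemma}\label{lem:prod}
Let $|h|\le1$ have order $r$, and let $\xi\sim\mathcal N(0,I_m+\Delta)$ with $\|\Delta\|<1/2$. Then
\[
\Bigl|\E\prod_{a=1}^mh(\xi_a)\Bigr|\le2^m(2\|\Delta\|)^{rm/2}.
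\]
\end{lemma}
\begin{proof}
We may assume $\Delta\ne0$. For complex $z$ with $|z|\le1/(2\|\Delta\|)$, let $p_z$ be the analytic continuation of the density of $\mathcal N(0,I+z\Delta)$. Put $\phi(z)=\int\prod_ah(t_a)\,p_z(t)\,dt$. The eigenvalues $w_a$ of $I+z\Delta$ satisfy $|w_a-1|\le1/2$, so
\[
|\phi(z)|\le\int|p_z|=\prod_a(|w_a|/\operatorname{Re}w_a)^{1/2}\le2^m.
\]
We have $\partial_zp_z=\frac12\sum_{a,b}\Delta_{ab}\partial_a\partial_bp_z$. Hence $\phi^{(s)}(0)$ is a combination of products $\prod_a\int h\varphi^{(s_a)}$ with $\sum_as_a=2s$, where $\varphi$ is the standard normal density. Such a product vanishes unless all $s_a\ge r$. So $\phi$ has a zero of order at least $rm/2$ at the origin, and the Schwarz lemma gives the bound on $|\phi(1)|$.
\end{proof}

Take $f$ from Lemma~\ref{lem:f} with $r=\lceil24/\delta\rceil$ and a constant $\theta$ to be chosen later. Put $K_f=\max\{1,\|f\|_\infty\}$. For disjoint $I,J\subset[n]$, define an $n\times n$ matrix $F$ as follows. It vanishes outside $I\times J$. On $I\times J$, its entries are independent signs given $X$, with
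\begin{equation}\label{eq:F}
\E[F_{ij}\mid X]=f(\ip{X_i}{x_j})/K_f.
\end{equation}

Condition on vectors $(x_j)_{j\in J}$ that satisfy the second bound of \eqref{eq:std}. The rows of $F$ are then independent. Within a row, any $m\le\log^3n$ of the variables $\ip{X_i}{x_j}$ are Gaussian with covariance $I+\Delta$, where $2\|\Delta\|\le n^{-\delta/4}$. Applying Lemma~\ref{lem:prod} to each row gives, under the conditional law,
\begin{equation}\label{eq:bias}
\Bigl|\E\prod_{e\in\mathcal E}F_e\Bigr|\le n^{-2|\mathcal E|}\qquad\text{for all }\mathcal E\subset I\times J\text{ with }|\mathcal E|\le\log^3n.
\end{equation}

\subsection{Rigidity under Partial Matchings}

For a matrix $M$, define its four-cycle tensor by $M^\square_{ijkl}=M_{ij}M_{kj}M_{kl}M_{il}$. Let $T=F^\square$.

\begin{lemma}\label{lem:rigid2}
Fix $\ell$, let $|I|,|J|\ge\ell$, and assume \eqref{eq:bias}. With high probability, every pseudo-expectation of degree $4\ell+6$ on partial matchings $R$ satisfies
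\[
\pE\ip{R^{\otimes4}T}{T}\le n^3\sum_{i\in I}\pE R_{ii}+Cn^4/\sqrt\ell.
\]
\end{lemma}

The proof rests on a norm bound. A \emph{seed tuple} consists of distinct $k_1,\dots,k_\ell\in I$, distinct $l_1,\dots,l_\ell\in J$, and arbitrary $k'_t,l'_t\in[n]\cup\{\bot\}$ for $t\le\ell$. Entries of $F$ or $T$ with an index $\bot$ are zero. Let $I_0,J_0$ be $I,J$ with all seeds removed. Define a matrix $N$, with rows in $I_0^2$ and columns in $J_0^2$, by
\[
N_{(i,i'),(j,j')}=\ind{(i,j)\ne(i',j')}\sum_{t=1}^\ell T_{ijk_tl_t}T_{i'j'k'_tl'_t}.
\]

\begin{lemma}\label{lem:N}
Under \eqref{eq:bias}, with high probability $\|N\|\le C\sqrt\ell\,n$ for all seed tuples.
\end{lemma}
\begin{proof}
Fix a seed tuple, and let $p=2\lceil\log^2n\rceil$.

\paragraph{Reduction to uniform signs.} The quantity $\Tr(NN^\top)^{p/2}$ is a polynomial in $F$ with nonnegative coefficients and degree at most $8p\le\log^3n$. By \eqref{eq:bias}, its mean is at most its mean under independent signs of expectation $n^{-2}$. That law has density at most $(1+n^{-2})^{n^2}\le e$ with respect to uniform signs, and the trace is nonnegative. Hence
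\[
\E\|N\|^p\le en^2\,\E_{\rm unif}\|N\|^p.
\]
We show that $\|N\|_{L^p}\le C\sqrt\ell\,n$ for uniform signs. Markov's inequality then gives the bound for one tuple, with a larger $C$, except with probability $en^2e^{-p}$. This is enough for a union bound over the at most $(n+1)^{4\ell}$ tuples.

\paragraph{Uniform signs.} Condition on the entries outside $I_0\times J_0$. The \emph{type} of $i\in I_0$ is $(F_{il_t})_t\in\{\pm1\}^\ell$, and the type of $j\in J_0$ is $(F_{k_tj})_t$. Except with probability $e^{-\Omega(n)}$, each type occurs at most $m=\lceil2n/2^\ell\rceil$ times on each side. The exceptional event contributes negligibly, because $\|N\|\le\ell n^2$ always.

Let $\mathsf D_t=\diag(F_{il_t})_{i\in I_0}$ and $\mathsf E_t=\diag(F_{k_tj})_{j\in J_0}$. Define $\mathsf D'_t,\mathsf E'_t$ in the same way from the primed seeds, and put
\[
\sfb(M,M')=\sum_tF_{k_tl_t}F_{k'_tl'_t}\,(\mathsf D_tM\mathsf E_t)\otimes(\mathsf D'_tM'\mathsf E'_t).
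\]
Realize the block of $F$ on $I_0\times J_0$ as the signs of a standard Gaussian matrix $\Gamma$. Comparing entries shows that
\[
N=\tfrac\pi2\,\E\bigl[\sfb(\Gamma,\Gamma)-\E\sfb(\Gamma,\Gamma)\bigm|\operatorname{sign}\Gamma\bigr].
\]
By Jensen's inequality and Lemma~\ref{lem:dec}, $\|N\|_{L^p}\le C\|\sfb(\Gamma,\bar\Gamma)\|_{L^p}$.

Add independent rows and columns to $\Gamma$ until each type occurs exactly $m$ times. This can only increase the norm. Let $\Gamma^{uv}$ be the block with row type $u$ and column type $v$. Put $M_t=F_{k_tl_t}F_{k'_tl'_t}\mathsf D'_t\bar\Gamma\mathsf E'_t$, so that $\|M_t\|\le\|\bar\Gamma\|$. Then
\[
\sfb(\Gamma,\bar\Gamma)=\sum_{u,v\in\{\pm1\}^\ell}\Gamma^{uv}\otimes a_{uv},\qquad a_{uv}=e_ue_v^\top\otimes\sum_tu_tv_tM_t.
\]
Since $\sum_vv_sv_t=2^\ell\ind{s=t}$, we have
\[
\sum_{u,v}a_{uv}a_{uv}^\top=2^\ell I\otimes\sum_tM_tM_t^\top,\qquad\sum_{u,v}a_{uv}^\top a_{uv}=2^\ell I\otimes\sum_tM_t^\top M_t.
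\]
Lemma~\ref{lem:HT} gives $\|\sfb(\Gamma,\bar\Gamma)\|_{L^p}\le C\sqrt{m2^\ell\ell}\,\|\bar\Gamma\|_{L^p}\le C\sqrt\ell\,n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rigid2}]
An entry of $R$ equals its own square modulo the matching equations. So does one minus a sum of distinct entries from a single row or column. Let $\chi$ be a product of at most $2\ell+2$ such factors. Then $\pE[\chi h^2]=\pE(\chi h)^2\ge0$ for every affine $h$. In particular, if $\chi$ has at most $2\ell+1$ factors, the numbers $\pE[\chi R_{ii'}]$ are nonnegative, with row and column sums at most $\pE\chi$.

Write $\ip{R^{\otimes4}T}{T}=\sum_{k\in I,\,l\in J}\Phi_{kl}$, where
\[
\Phi_{kl}=\sum_{i,j,i',j',k',l'}T_{ijkl}T_{i'j'k'l'}R_{ii'}R_{jj'}R_{kk'}R_{ll'}.
\]
Fix distinct $k_1,\dots,k_\ell\in I$ and distinct $l_1,\dots,l_\ell\in J$. Put $R_{k\bot}=1-\sum_{k'\in[n]}R_{kk'}$. For $s=(k'_t,l'_t)_{t\le\ell}$, let $\chi_s=\prod_tR_{k_tk'_t}R_{l_tl'_t}$. As polynomials, $\sum_s\chi_s=1$ and
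\[
\sum_t\Phi_{k_tl_t}=\sum_s\chi_s\sum_{i,i'\in I}\ \sum_{j,j'\in J}R_{ii'}R_{jj'}\sum_tT_{ijk_tl_t}T_{i'j'k'_tl'_t}.
\]
The innermost sum has absolute value at most $\ell$. For fixed $s$, we divide the terms into three groups and apply $\pE$.
\begin{itemize}
\item Terms in which one of $i,i',j,j'$ is a seed contribute at most $16\ell^2n\,\pE\chi_s$, by the bounds on row and column sums.
\item The remaining terms with $(i,j)=(i',j')$ contribute at most $\ell n\sum_{i\in I}\pE[\chi_sR_{ii}]$.
\item All other terms sum to $\chi_s\ip v{Nw}$, where $v=(R_{ii'})_{I_0^2}$ and $w=(R_{jj'})_{J_0^2}$. They contribute at most $\frac12\|N\|\,\pE[\chi_s(\|v\|^2+\|w\|^2)]\le n\|N\|\,\pE\chi_s$.
\end{itemize}
Summing over $s$ and using Lemma~\ref{lem:N}, we obtain
\[
\frac1\ell\sum_t\pE\Phi_{k_tl_t}\le n\sum_{i\in I}\pE R_{ii}+Cn^2/\sqrt\ell.
\]
Average over the choice of the $k_t,l_t$, and multiply by $|I||J|\le n^2$.
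\end{proof}

\subsection{Proof of Proposition~\ref{prop:high}}

Choose an integer $q$ with $(12/q)^{1/4}\le\eta/2$. Set $\theta=\eta/(8q^3)$, which fixes $f$, and set $\beta=\theta/K_f$. Choose $\ell$ so that $C/\sqrt\ell\le\beta^8/4$ in Lemma~\ref{lem:rigid2}. Put $\bar B_{ab}=B_{ab}\ind{|B_{ab}|\le q}/q$ and $S=\bar B^\square$, so that $\fn S^2\le n^4$.

Split $[n]$ into $q$ parts of nearly equal size. For each ordered pair $(I,J)$ of distinct parts, draw $F$ as in \eqref{eq:F}. Solve \eqref{eq:proj} on partial matchings, in degree $4\ell+6$, with $T=F^\square$ and $\lambda=2\beta^4$. Put $i$ into $\cL_a$ if $\pE Z_{ai}\ge\beta^8/2$ in at least one of these programs. Each matrix $\pE Z$ is nonnegative with row and column sums at most one, so we may take $D=2q^2/\beta^8$.

With high probability, for every pair of parts, Lemma~\ref{lem:rigid2} holds and
\begin{equation}\label{eq:emp}
\sum_{i,j}A_{ij}^4\le4n^2,\qquad\sum_{i\in I,\,j\in J}|f(\ip{X_i}{x_j})-A_{ij}|\le2\theta n^2.
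\end{equation}
Indeed, the summands have means at most $3+o(1)$ and $\theta+o(1)$. Both sums have variance $O(n^3)$, since terms with disjoint indices are independent. Given $X$ and $B$, Hoeffding's inequality and a union bound over $n!\,4^n$ choices also show that, with high probability,
\begin{equation}\label{eq:round}
\Bigl|\sum_{a\in U,\,b\in V}\bigl(F-\E[F\mid X]\bigr)_{\pi(a)\pi(b)}\bar B_{ab}\Bigr|\le\beta n^2\qquad\text{for all }\pi,U,V.
\end{equation}

Now let $\pi,U,V$ satisfy the hypothesis of \eqref{eq:hit}. Discard the pairs $(a,b)$ for which $|B_{ab}|>q$ or $\pi(a),\pi(b)$ lie in one part. There are at most $3n^2/q$ of them. By H\"older's inequality and \eqref{eq:emp}, they contribute at most $n(4n^2)^{1/4}(3n^2/q)^{1/4}\le\eta n^2/2$. So there are distinct parts $I,J$ such that $U'=U\cap\pi^{-1}(I)$ and $V'=V\cap\pi^{-1}(J)$ satisfy
\[
\sum_{a\in U',\,b\in V'}A_{\pi(a)\pi(b)}\bar B_{ab}\ge\frac{\eta n^2}{2q^3}=4\theta n^2.
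\]
Let $M_{ab}=\ind{a\in U',\,b\in V'}F_{\pi(a)\pi(b)}\bar B_{ab}$. By \eqref{eq:emp} and \eqref{eq:round}, the entries of $M$ sum to at least $\beta n^2$. Hence $\|M\|\ge\beta n$.

Let $Z_*$ be the partial matching with ones at $(a,\pi(a))$ for $a\in U'\cup V'$. Then
\[
\ip{Z_*^{\otimes4}T}{S}=\Tr(MM^\top)^2\ge\beta^4n^4.
\]
Lemma~\ref{lem:proj} gives $\pE\ip{R^{\otimes4}T}{T}\ge\beta^8n^4$ for $R=Z_*^\top Z$. By Lemma~\ref{lem:rigid2},
\[
\sum_{a\in U'}\pE Z_{a\pi(a)}=\sum_{i\in I}\pE R_{ii}\ge\tfrac34\beta^8n.
\]
Thus $\pi(a)\in\cL_a$ for some $a\in U'$.\qed

\section{From Candidate Lists to Exact Recovery}\label{sec:exact}

We return to the coupling model and analyze Algorithm~\ref{alg:main}. We may assume $\epsilon<1$. Put $\Psi_{ij}=\frac1n\sum_rA_{ir}B_{jr}$.

\begin{lemma}\label{lem:typ}
If $C_0$ is large, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\fn B\le2n$, and $\sum_rA_{ir}^4\le Cn$ and $\sum_rB_{ir}^4\le Cn$ for all $i$.
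\item[(ii)] $\Psi_{jj}\ge3\epsilon/4$ and $\Psi_{ij}\le\epsilon/4$ for all $i\ne j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $X_i$ with $\|X_i\|^2\le2d$, the entries $A_{ir}$, $r\ne i$, are independent Gaussians of variance at most $2$. By a fourth moment bound, $\sum_rA_{ir}^2$ and $\sum_rA_{ir}^4$ exceed their means by $n$ with probability $O(n^{-2})$. The same holds for $B$, which proves (i).

Condition on the pairs with indices $i$ and $j$, assuming $\|X_i\|^2,\|Y_j\|^2\le2d$. The terms of $\Psi_{ij}$ with $r\in\{i,j\}$ vanish. The other products $A_{ir}B_{jr}$ are independent and subexponential, with mean $\ip{\Sigma X_i}{Y_j}/d$. By Bernstein's inequality, with high probability $\Psi_{ij}=\ip{\Sigma X_i}{Y_j}/d+o(1)$ for all $i,j$. For $i=j$, use \eqref{eq:cond}. For $i\ne j$, the vectors $X_i$ and $Y_j$ are independent and $\|\Sigma\|\le1$, so all these means are $O(\sqrt{\log n/d})$ with high probability.
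\end{proof}

By (i) and H\"older's inequality, for all $i,j$, every permutation $\tau$, and every $J\subset[n]$,
\begin{equation}\label{eq:few}
\frac1n\sum_{r\in J}|A_{ir}B_{j\tau(r)}|\le C\sqrt{|J|/n}.
\end{equation}

\begin{lemma}\label{lem:unique}
If $C_0$ is large, then with high probability the identity is the only permutation that satisfies \eqref{eq:test}.
\end{lemma}
\begin{proof}
The identity passes by Lemma~\ref{lem:typ}. Fix $\sigma$ moving $m\ge2$ points, and let $\tau=\sigma^{-1}$. Let $\zeta\le1/3$ be a small constant depending on $\epsilon$. As in \cite[Section 9]{NSX26}, taking alternate points along the cycles gives at least $m/3$ moved points that are disjoint from their images. Choose among them a set $I$ of size $\lceil\zeta m\rceil$, and put $J=[n]\setminus(I\cup\tau^{-1}(I))$.

Suppose that $\sigma$ passes and that \eqref{eq:std} and Lemma~\ref{lem:typ}(i) hold. For small $\zeta$, \eqref{eq:few} then gives
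\[
\Xi:=\sum_{i\in I}\sum_{r\in J}A_{ir}B_{\tau(i)\tau(r)}\ge\epsilon n|I|/4.
\]
The sets $J$, $\tau(I)$ and $\tau(J)$ are all disjoint from $I$. So, given the pairs with indices outside $I$, the variable $\Xi$ is a centered Gaussian with variance
\[
v=\frac1d\sum_{i\in I}\Bigl\|\sum_{r\in J}B_{\tau(i)\tau(r)}X_r\Bigr\|^2.
\]
Under \eqref{eq:std} and Lemma~\ref{lem:typ}(i), we have $v\le C|I|n(n+d)/d$. The probability that this bound on $v$ holds and $\Xi\ge\epsilon n|I|/4$ is at most
\[
\exp\bigl(-c\epsilon^2\zeta m\min\{n,d\}\bigr)\le n^{-2m}.
\]
At most $n^m$ permutations move $m$ points, and $\sum_{m\ge2}n^{-m}=o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
With high probability the lists miss at most $\gamma n$ indices. For $d\le n^{1/30}$, this is Proposition~\ref{prop:low}. For larger $d$, let $U$ be the missed set and $V=[n]$. Lemma~\ref{lem:typ} gives $\sum_{j\in U}\sum_rA_{jr}B_{jr}/2\ge3\epsilon n|U|/8$, so \eqref{eq:hit} forces $|U|<\gamma n$.

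In Step 3, consider the choice with $i_t=r_t$ if $r_t\in\cL_{r_t}$, and $i_t=\bot$ otherwise. Given the data and the lists, the score of $(i,j)$ is an average of $s$ independent variables bounded by $K^2$. Its mean is $\Psi_{ij}$ with at most $(\gamma+C/K^4)n$ terms omitted. By \eqref{eq:few}, the mean is within $\epsilon/10$ of $\Psi_{ij}$ if $\gamma$ is small and $K$ is large. If $C_1$ is large, Hoeffding's inequality puts all $n^2$ scores within $\epsilon/10$ of their means with high probability.

By Lemma~\ref{lem:typ}(ii), this candidate is the identity. By Lemma~\ref{lem:unique}, it is the output. There are at most $(D+1)^s=n^{O(1)}$ candidates, so the running time is polynomial in $n$ and $d$.
\end{proof}

\section{Matching under Adversarial Noise}\label{sec:adv}

This section proves Theorem~\ref{thm:adv}. Put $y_j=Y_j/\|Y_j\|$, and call $j$ \emph{regular} if $\ip{Qx_j}{y_j}\ge\rho$. We work on the event \eqref{eq:std}. On this event, the Gram matrix of any $m$ of the $x_i$ has norm at most $1+o(1)\,m$. So for fixed $\theta>0$,
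\begin{equation}\label{eq:fewnear}
|\{i:|\ip{x_i}{y}|\ge\theta\}|\le2/\theta^2\qquad\text{whenever }\|y\|\le1.
\end{equation}

The $y_j$ may be far from isotropic, so we whiten them. For $J\subset[n]$ of size $m$, put
\[
\Lambda=\Bigl(\sum_{j\in J}y_jy_j^\top+\frac mdI\Bigr)^{1/2},\qquad u_j=\Lambda^{-1}y_j\quad(j\in J).
\]
Then
\begin{equation}\label{eq:white}
\fn\Lambda^2=2m,\qquad\|u_j\|^2\le\frac dm,\qquad\sum_{j\in J}u_ju_j^\top\preceq I,\qquad\sum_{j,j'\in J}\ip{u_j}{u_{j'}}^2\le d.
\end{equation}

\subsection{Lists, Uniform Deviations and Nets}

\begin{lemma}\label{lem:advlist}
Fix any $\rho,\gamma,\delta\in(0,1]$, and let $n^\delta\le d\le\rho^2\gamma^2n/16$. In polynomial time one can compute lists of bounded size, with each index in boundedly many lists, that with high probability miss at most $\gamma n$ regular indices.
\end{lemma}
\begin{proof}
Whiten with $J=[n]$. Apply Proposition~\ref{prop:high} to $B_{jj'}=n\ip{u_j}{u_{j'}}/\sqrt d$, with $\eta=\rho^2\gamma^2/8$. Let $U$ be any set of at least $\gamma n$ regular indices, and put $M=\sum_{j\in U}u_jX_j^\top$. Then
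\[
\ip M{\Lambda Q}=\sum_{j\in U}\ip{QX_j}{y_j}\ge\rho\gamma n\sqrt{d/2},
\]
so $\fn M^2\ge\rho^2\gamma^2nd/4$. Therefore
\[
\sum_{j,j'\in U}A_{jj'}B_{jj'}=\frac nd\Bigl(\fn M^2-\sum_{j\in U}\|u_j\|^2\|X_j\|^2\Bigr)\ge n\Bigl(\frac{\rho^2\gamma^2n}4-2d\Bigr)\ge\eta n^2.
\]
By \eqref{eq:hit}, the lists do not miss all of $U$.
\end{proof}

\begin{lemma}\label{lem:dev}
For each $\theta\in(0,1)$ there is a constant $K$ such that the following holds with high probability. For every $W$ with $\|W\|\le4$, at most $Kd$ pairs $(i,j)$ satisfy
\[
\bigl|\ip{Wx_i}{x_j}-\ind{i=j}\Tr W/d\bigr|\ge\theta.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:fewnear}, each index occurs in at most $K_1=K_1(\theta)$ such pairs. If there are more than $Kd$ pairs, we can select $m=\lceil Kd/(2K_1)\rceil$ of them, no two sharing an index. Replace $W$ by a nearest point of a $\theta/8$-net in operator norm, of size at most $(C/\theta)^{d^2}$, and replace each $x_i$ by $X_i/\sqrt d$. All $m$ deviations remain at least $\theta/2$.

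For a fixed net point and fixed pairs, these $m$ events are independent. By Hanson--Wright, each has probability at most $2e^{-c\theta^2d}$. The union bound is $(C/\theta)^{d^2}(2n^2e^{-c\theta^2d})^m$, which tends to zero if $K$ is large.
\end{proof}

The next lemma uses enumeration of a top eigenspace, as in \cite{ABS15}. It is deterministic given \eqref{eq:std}.

\begin{lemma}\label{lem:net}
For all $D,\theta>0$ there is a constant $K$ with the following property. Let $|J|=m\ge Kd$. Let $\cP\subset[n]\times J$ contain each index at most $D$ times in each coordinate. In polynomial time one can list a set of matrices such that, for every $\cP'\subset\cP$, some listed $N$ satisfies
\[
\Bigl\|N-\sum_{(i,j)\in\cP'}y_jx_i^\top\Bigr\|_*\le\theta m.
\]
\end{lemma}
\begin{proof}
Put $\kappa=\theta/\sqrt{8D}$ and $K=2D/\kappa^2$. Define $\Theta:\R^{\cP}\to\R^{d\times d}$ by $\Theta z=\sum z_{ij}u_jx_i^\top$. The entries of $\Theta^\top\Theta$ are $\ip{x_i}{x_{i'}}\ip{u_j}{u_{j'}}$. Those with $i=i'$ form a block diagonal matrix of norm at most $Dd/m\le\kappa^2/2$. By \eqref{eq:std} and \eqref{eq:white}, the squares of the other entries sum to at most $CD^2\log n$. By Weyl's inequality, $\Theta$ has $O(\log n)$ singular values above $\kappa$. Let $\mathcal V$ be the span of the corresponding left singular vectors.

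The matrix $\Theta\mathbf 1_{\cP'}$ has Frobenius norm at most $D\sqrt m$, by \eqref{eq:white}. It lies within $\kappa\sqrt{Dm}$ of $\mathcal V$. A cubic grid gives a $\kappa\sqrt{Dm}$-net of the ball of radius $D\sqrt m$ in $\mathcal V$, with $e^{O(\dim\mathcal V)}=n^{O(1)}$ points. List the products of $\Lambda$ with these points. Since $\|\Lambda E\|_*\le\fn\Lambda\fn E$ for every $E$, the error is at most $\sqrt{2m}\cdot2\kappa\sqrt{Dm}=\theta m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}

Let $g=\rho-1/\sqrt2>0$. Choose $\gamma\in(0,1)$ so small that
\begin{equation}\label{eq:gamma}
\sqrt{1-\rho^2+7\gamma}+\sqrt{2\gamma}<1/\sqrt2.
\end{equation}
We may assume that $(d+n_0)/n$ is below any given positive constant, since otherwise the theorem is trivial. Implied constants depend on $\rho$ and $\delta$.

For a contraction $W$, let $\pi_W(j)$ maximize $\ip{Wx_i}{y_j}$ over $i$. Say that $W$ \emph{claims} $j$ if this maximum is at least $1/\sqrt2$.

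\paragraph{Few claims are wrong.} Suppose that $W$ claims a regular index $j$, and let $i=\pi_W(j)$. Splitting $Wx_i$ and $Qx_j$ into their components along and orthogonal to $y_j$ gives
\[
\ip{Wx_i}{Qx_j}\ge\bigl(\rho-\sqrt{1-\rho^2}\bigr)/\sqrt2>0.
\]
Lemma~\ref{lem:dev}, applied to $Q^\top W$, shows that
\begin{equation}\label{eq:sound}
\text{every contraction $W$ claims $O(d+n_0)$ indices $j$ with $\pi_W(j)\ne j$.}
\end{equation}
It is therefore enough to find a contraction that claims all but $O(d+n_0)$ indices.

\paragraph{Initialization.} Compute the lists of Lemma~\ref{lem:advlist}. Apply Lemma~\ref{lem:net} to their pairs, with $J=[n]$ and $\theta=\gamma$. For a matrix $N$, let $W_N$ be the contraction nearest to $\rho dN/n$ in Frobenius norm. We show that $W_N$ is close to $Q$ for some listed $N$.

Let $M=\sum_jy_jx_j^\top$, summed over the regular indices that are not missed. There are at least $(1-2\gamma)n$ of them, so $\ip MQ\ge\rho(1-2\gamma)n$. By \eqref{eq:std}, $\fn M\le(1+\gamma)n/\sqrt d$. Since $Q$ is a contraction,
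\[
\fn{W_M-Q}^2\le\fn{\rho dM/n-Q}^2\le(1-\rho^2+7\gamma)d.
\]
Take a listed $N$ with $\|N-M\|_*\le\gamma n$. Projection onto a convex set is firmly nonexpansive, so
\[
\fn{W_N-W_M}^2\le\ip{W_N-W_M}{\rho d(N-M)/n}\le2\gamma d.
\]
By \eqref{eq:gamma}, the matrix $W_0=W_N$ has $\fn{W_0-Q}^2/d$ at most a constant below $1/2$. Lemma~\ref{lem:dev}, applied to $(W_0-Q)^\top(W_0-Q)$, gives $\|(W_0-Q)x_j\|\le1/\sqrt2$ for all but $O(d)$ indices. Consequently the new lists
\[
\cL'_j=\{i:\ip{W_0x_i}{y_j}\ge g\}
\]
miss only $O(d+n_0)$ indices. By \eqref{eq:fewnear}, they have size at most $D'=2/g^2$.

\paragraph{Improvement.} Let $W$ be any contraction, let $J$ be its set of unclaimed indices, and put $m=|J|$. Form $\cP$ from the pairs $(i,j)$ with $j\in J$ and $i\in\cL'_j$, by deleting every $i$ that occurs in more than $4D'$ of them. Apply Lemma~\ref{lem:net} to $\cP$ with $\theta=g/16$. For each listed $N$, compute a contraction $W'$ that maximizes the concave function
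\[
\ip{W'}N-\frac8{g^2}h(W'),\qquad\text{where }h(W')=\sum_{j\notin J}\bigl(\rho-\ip{W'x_{\pi_W(j)}}{y_j}\bigr)_+.
\]
We show that if $m\ge K'(d+n_0)$ for a large constant $K'$, then one of these $W'$ claims more indices than $W$.

At most $m/4$ indices $i$ were deleted. So the set $P$ of regular $j\in J$ with $(j,j)\in\cP$ has size at least $m/2$. Put $M=\sum_{j\in P}y_jx_j^\top$, and take a listed $N$ with $\|N-M\|_*\le gm/16$. By \eqref{eq:sound}, $h(Q)=O(d+n_0)$, so $8h(Q)/g^2\le gm/8$. Comparing the maximizer $W'$ with $Q$ gives
\begin{equation}\label{eq:improve}
\sum_{j\in P}\ip{W'x_j}{y_j}-\frac8{g^2}h(W')\ge\rho|P|-\frac{gm}4\ge\Bigl(\frac1{\sqrt2}+\frac g2\Bigr)|P|.
\end{equation}
Each term of the sum is at most one, and $h\ge0$. Hence at least $g|P|/2\ge gm/4$ of the terms are at least $1/\sqrt2$, and their indices are newly claimed. Inequality \eqref{eq:improve} also gives $h(W')\le g^2m/8$. Each index claimed by $W$ but not by $W'$ adds at least $g$ to $h(W')$, so at most $gm/8$ claims are lost. The number of claims therefore increases.

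\paragraph{The estimator.} For every matrix $N$ listed in the initialization, set $W_0=W_N$ and form the lists $\cL'_j$. Starting from $W=W_0$, repeat the improvement step as long as Lemma~\ref{lem:net} applies and the number of claims increases. Each run has at most $n$ steps, so the total time is polynomial. Output $\pi_W$ for the contraction $W$ with the most claims over all runs.

The run analyzed above ends with $O(d+n_0)$ unclaimed indices, so the chosen $W$ also has $O(d+n_0)$ unclaimed indices. By \eqref{eq:sound}, the output makes $O(d+n_0)$ errors.\qed

\section{Limits of Matching under Adversarial Noise}\label{sec:lower}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $\tau$ exchange $2t-1$ and $2t$ for $t\le m$. In each part we construct observations that, with high probability, satisfy \eqref{eq:adv} both for $\pi=\mathrm{id}$ and for $\pi=\tau$. On that event the adversary chooses between the two by a fair coin, and every estimator makes at least $m$ errors in conditional expectation. Off that event it uses $Y=X$ and $\pi=\mathrm{id}$.

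(a) Take $m=\lfloor n/2\rfloor$ and $Q=I$. Put $Y_{2t-1}=Y_{2t}=x_{2t-1}+x_{2t}$, and $Y_n=X_n$ if $n$ is odd. By \eqref{eq:std}, all the cosines in \eqref{eq:adv} are at least $1/\sqrt2-o(1)$ under either permutation.

(b) Take $m=\lfloor b\min\{d,n\}\rfloor$ for a small constant $b>0$, and put $Y=X$. This is consistent with $\pi=\mathrm{id}$ and $Q=I$. Let $P$ be the orthogonal projection onto the span of the $m$ differences $X_{2t-1}-X_{2t}$, and let $Q'=I-2P$. Then
\[
Q'X_{\tau(j)}-X_j=
\begin{cases}
-P(X_j+X_{\tau(j)}),&j\le2m,\\
-2PX_j,&j>2m.
\end{cases}
\]
In both cases $P$ is applied to a Gaussian vector that is independent of $P$. As $m\gg\log n$, with high probability all these vectors have norm at most $3\sqrt m\le3\sqrt{bd}$. Since $\|X_j\|=(1+o(1))\sqrt d$, condition \eqref{eq:adv} holds for $(\tau,Q')$ when $b$ is small in terms of $\rho$.
\end{proof}

\end{document}
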